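\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\cond}{\stackrel{\PP_n}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
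\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Large deviations and the number of big jumps for multiplicative Cauchy quotient means of independent identically distributed random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many exceptional observations lie behind a large deviation of the multiplicative Cauchy quotient mean of i.i.d.\ random variables $\xi_1,\ldots,\xi_n>1$. For the geometric mean and the usual heavy-tailed laws of $\ln\xi_1$, the answer is one. We show that if $-\ln\PP(\ln\xi_1\geq t)$ is regularly varying with index $\beta\in(0,1)$, and $\beta$ avoids an explicit sequence of critical values, then there are exactly $k$ big jumps of asymptotically equal size, where $k\geq2$ is an explicit integer within distance $1$ of $\ee^{\beta/(1-\beta)}$. For Weibull laws the critical values are settled as well. For tails of the form $\exp(-t/(\ln t)^\gamma)$, $\gamma>0$, the number of jumps is $n^{1/(1+\gamma)+o(1)}$. For regularly varying tails with index $-\alpha<-1$ we find the exact asymptotics of the deviation probability: smaller deviations are made by two jumps, and larger ones by a single jump. Logarithmic asymptotics are given in the other cases above, for tails of lognormal type, and on the exponential scale.
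\end{abstract}

\section{Introduction}

Two means can have the same almost sure limit on i.i.d.\ data and still react very differently to a few extreme observations. Large deviation theory detects this difference, since it describes the cheapest way in which a sample can push a mean away from its limit. This paper carries out such an analysis for the multiplicative Cauchy quotient mean.

Barczy and Burai \cite{BarBur} proved limit theorems for the three Cauchy quotient means of Himmel and Matkowski (see \cite{HimMat} and the references in \cite{BarBur}). All three converge to the same limit as the geometric mean, but the multiplicative one has a bias of order $1/\ln n$. Our question is the following: \emph{if this mean exceeds its limit by a fixed amount, then how many observations are responsible?} Depending on the tail of the observations, the answer turns out to be any positive integer, or a fractional power of the sample size, see Theorems \ref{Thm_Weibull}, \ref{Thm_many} and \ref{Thm_power}.

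We write $\NN$ for the set of positive integers, and $f\sim g$ if $f/g\to1$. Unspecified limits are taken as $n\to\infty$ or $t\to\infty$. For a finite, possibly empty, vector $\by=(y_i)$ with non-negative entries, put
\[
 |\by|:=\sum_i y_i,\qquad
 H(\by):=\sum_{i:\,y_i>0} y_i\ln\frac{|\by|}{y_i}=\varphi(|\by|)-\sum_i\varphi(y_i),
\]
where $\varphi(t):=t\ln t$ and $\varphi(0):=0$. Thus $H(\by)$ is $|\by|$ times the Shannon entropy of $\by/|\by|$. The same notation is used for infinite sequences with $\sum_i y_i^\gamma<\infty$ for some $\gamma\in(0,1)$.

\begin{Def}[Multiplicative Cauchy quotient mean]
For $n\geq2$ and $x_1,\ldots,x_n>1$, let
\[
 \cP_n(x_1,\ldots,x_n):=\left(\prod_{i=1}^n x_i^{\ln\left(\frac{\ln(x_1\cdots x_n)}{\ln x_i}\right)}\right)^{\frac1{n\ln n}}
 =\exp\left(\frac{H(\ln x_1,\ldots,\ln x_n)}{n\ln n}\right).
\]
\end{Def}

The link with entropy already appears in \cite[Appendix B]{BarBur}. Throughout the paper, $(\xi_n)_{n\in\NN}$ is a sequence of i.i.d.\ random variables with $\PP(\xi_1>1)=1$, and
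\[
 \eta_i:=\ln\xi_i,\qquad \mu:=\EE(\eta_1),\qquad \nu:=\EE(\eta_1\ln\eta_1),\qquad
 T_n:=\ln\cP_n(\xi_1,\ldots,\xi_n).
\]
We always assume that $\mu<\infty$. Our starting point is \cite[Theorem 2.5 (i)]{BarBur}.

\begin{Thm}[Barczy and Burai]
If $\eta_1$ has a finite and positive variance, then $\ee^{T_n}\to\ee^\mu$ almost surely, and $(\ee^{T_n}-\ee^\mu)\ln n\to\ee^\mu(\mu\ln\mu-\nu)$ in probability.
\end{Thm}

Later, Barczy and P\'ales \cite{BarPal} derived a large deviation theorem of Cram\'er type for deviation means, which include the quasi arithmetic and Bajraktarevi\'c means. Their theorem does not cover $\cP_n$. Indeed, a deviation mean does not change when the sample is repeated $m$ times, whereas the multiplicative Cauchy quotient mean of the repeated sample tends to the geometric mean as $m\to\infty$. As far as we know, large deviations of $\cP_n$ have not been studied.

For the geometric mean the problem concerns $S_n:=\eta_1+\cdots+\eta_n$, and it is classical. Let $x>\mu$. If $-\ln\PP(\eta_1\geq t)\sim\rho t^\beta$ with $\rho>0$ and $\beta\in(0,1)$, then
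\begin{equation}\label{Nagaev}
 -\ln\PP(S_n\geq nx)\sim\rho(x-\mu)^\beta n^\beta .
\end{equation}
If the tail of $\eta_1$ is regularly varying with index less than $-1$, then $\PP(S_n\geq nx)\sim n\PP(\eta_1\geq(x-\mu)n)$. See Nagaev \cite{Nag} and Denisov et al.\ \cite{DenDieShn}. Both formulas express the principle of a single big jump.

Several big jumps are known to occur in other models. Bazhba et al.\ \cite{BazBlaRheZwa} found that, in a multiple server queue with Weibull service times, the most likely number and sizes of big jobs depend on the shape parameter. Gantert et al.\ \cite{GanProTuc} proved a few-big-jumps principle for sums of random vectors. In these works the number of jumps is bounded by the number of servers and by the dimension, respectively. A competition between one huge jump and two big jumps was found by Blanchet and Murthy \cite{BlaMur} for a two-server queue. The reduction of a heavy-tailed deviation problem for a nonlinear functional to the minimization of an $\ell^\beta$ cost was developed in general form by Augeri \cite{Aug}. We follow the same broad strategy as these authors. For $\cP_n$, however, there is no structural bound on the number of jumps, and it has to be found from an inequality for the entropy. For finite vectors that inequality follows from the work of Sakai and Iwata \cite{SakIwa}.

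We state the results in Section \ref{section_results} and prove them in Section \ref{section_proofs}. Appendix \ref{App_entropy} gives a short direct proof of the entropy inequality for infinite sequences, together with its cases of equality.

\section{Results}\label{section_results}

For $x>\mu$, let
\[
 p_n(x):=\PP(T_n\geq x)=\PP\big(\cP_n(\xi_1,\ldots,\xi_n)\geq\ee^x\big).
\]
We begin by observing that the exponential scale does not distinguish $\cP_n$ from the geometric mean.

\begin{Pro}\label{Pro_Cramer}
Let $I(x):=\sup_{\theta\in\RR}(\theta x-\ln\EE(\xi_1^\theta))$. If $x>\mu$ and $\PP(\eta_1>x)>0$, then $n^{-1}\ln p_n(x)\to-I(x)$. If $0<x<\mu$, then $n^{-1}\ln\PP(T_n\leq x)\to-I(x)$.
\end{Pro}

If $\xi_1$ has no finite moment of positive order, then $I(x)=0$ for all $x>\mu$, and a finer scale is needed. From now on we suppose that $\eta_1$ is unbounded, and we put
\[
 \overline F(t):=\PP(\eta_1\geq t),\qquad R(t):=\max\{1,-\ln\overline F(t)\},\qquad t>0.
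\]
Let $\eta_{n,1}\geq\cdots\geq\eta_{n,n}$ be the decreasing rearrangement of $\eta_1,\ldots,\eta_n$. For a fixed $x>\mu$, we write $\PP_n:=\PP(\,\cdot\mid T_n\geq x)$, and $\cond$ denotes convergence in probability under these conditional laws.

The next theorem says that, for a large class of tails, it suffices to optimize over configurations of equal jumps.

\begin{Thm}\label{Thm_main}
Suppose that $R$ is regularly varying with index $\beta\in(0,1]$ and $R(t)/t\to0$. Then, for all $x>\mu$,
\begin{equation}\label{main}
 -\ln p_n(x)\sim(x-\mu)^\beta v_n,\qquad\text{where}\qquad
 v_n:=\min_{2\leq k\leq n}k\,R\left(\frac{n\ln n}{k\ln k}\right).
\end{equation}
\end{Thm}

For $\beta<1$ we can describe the conditioned sample. Define
\[
 \kappa_\beta:=\min_{k\geq2}\frac{k}{(k\ln k)^\beta},\qquad
 \beta_1:=0,\qquad
 \beta_k:=\frac{\ln\frac{k+1}{k}}{\ln\frac{(k+1)\ln(k+1)}{k\ln k}},\quad k\geq2,
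\]
where $k$ runs through integers. The sequence $(\beta_k)$ increases strictly to $1$. The minimum defining $\kappa_\beta$ is attained only at $k$ if $\beta_{k-1}<\beta<\beta_k$, and exactly at $k$ and $k+1$ if $\beta=\beta_k$, see Remark \ref{Rem_minimizers}.

\begin{Thm}\label{Thm_Weibull}
Suppose that $R$ is regularly varying with index $\beta\in(0,1)$, and let $x>\mu$.
\begin{itemize}
\item[(i)] We have $-\ln p_n(x)\sim\kappa_\beta(x-\mu)^\beta R(n\ln n)$.
\item[(ii)] If $\beta_{k-1}<\beta<\beta_k$, where $k\geq2$, then
\begin{equation}\label{k_jumps}
 \frac{\eta_{n,j}}{n\ln n}\cond\frac{x-\mu}{k\ln k},\quad j=1,\ldots,k,
 \qquad\text{and}\qquad \frac{\eta_{n,k+1}}{n\ln n}\cond0.
\end{equation}
\item[(iii)] If $\beta=\beta_k$ and, in addition, $R(t)=\rho t^\beta+O(t^{\beta'})$ with some $\rho>0$ and $\beta'\in[0,\beta)$, then \eqref{k_jumps} remains true.
\end{itemize}
\end{Thm}

\begin{Rem}
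The integer $k$ in \eqref{k_jumps} does not depend on $x$, and $|k-\ee^{\beta/(1-\beta)}|<1$. The first critical values are $\beta_2\approx0.468$, $\beta_3\approx0.553$ and $\beta_4\approx0.599$. For example, if $\overline F(t)=\ee^{-\sqrt t}$, then there are three big jumps, and
\[
 -\ln p_n(x)\sim\sqrt{\frac{3}{\ln3}(x-\mu)\,n\ln n}.
\]
If $\overline F(t)=\exp(-t^{0.9})$, then there are $8103$ big jumps. Note that the speed exceeds the one in \eqref{Nagaev} by the factor $(\ln n)^\beta$.
\proofend
\end{Rem}

In the boundary case $\beta=1$, the number of jumps can grow like a power of $n$.

\begin{Thm}\label{Thm_many}
Suppose that $R(t)\sim t/(\ln t)^\gamma$ with some $\gamma>0$, and let $x>\mu$. Then
\[
 -\ln p_n(x)\sim\frac{(1+\gamma)^{1+\gamma}}{\gamma^\gamma}\,(x-\mu)\,\frac{n}{(\ln n)^\gamma}.
\]
Further, let $\vartheta:=\gamma/(1+\gamma)$ and $\varepsilon\in(0,\vartheta)$. With $\PP_n$-probability tending to $1$, the number of indices $i\leq n$ with $n^{\vartheta-\varepsilon}\leq\eta_i\leq n^{\vartheta+\varepsilon}$ lies between $n^{1-\vartheta-2\varepsilon}$ and $n^{1-\vartheta+2\varepsilon}$.
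\end{Thm}

We turn to the other boundary case, $\beta=0$. A single $\eta_i$ has only a logarithmic influence on $T_n$, and it must be of order $n^{x/\mu}$ to raise $T_n$ to $x$ by itself. When $R$ is slowly varying, such a jump can compete with two jumps of order $n\ln n$.

\begin{Thm}\label{Thm_lognormal}
Suppose that $R(t\ln t)\sim R(t)$ and $R(t)/\ln t\to\infty$. Then, for all $x>\mu$,
\[
 -\ln p_n(x)\sim\min\big\{R(n^{x/\mu}),\,2R(n)\big\}.
\]
\end{Thm}

For instance, if $\eta_1$ is lognormal, then $-\ln p_n(x)/R(n)\to\min\{(x/\mu)^2,2\}$. For power tails the probability itself can be determined up to a factor $1+o(1)$.

\begin{Thm}\label{Thm_power}
Suppose that $\overline F$ is regularly varying with index $-\alpha$, where $\alpha>1$, and let $x>\mu$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{power}
 p_n(x)\sim\ee^{\alpha(1-\nu/\mu)}\,n\overline F(n^{x/\mu})
 +\frac{c_\alpha}{(x-\mu)^{2\alpha}}\big(n\overline F(n\ln n)\big)^2,
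\end{equation}
where
\[
 c_\alpha:=\frac\alpha4\int_0^1\frac{\big(-q\ln q-(1-q)\ln(1-q)\big)^{2\alpha}}{(q(1-q))^{\alpha+1}}\,\dd q\in(0,\infty).
\]
\item[(ii)] If $x<(2-1/\alpha)\mu$, then $\eta_{n,1}/n\cond\infty$ and $\eta_{n,2}/n\cond0$. If $x>(2-1/\alpha)\mu$, then $\eta_{n,2}/n\cond\infty$ and $\eta_{n,3}/n\cond0$.
\end{itemize}
\end{Thm}

\begin{Rem}
The two terms in \eqref{power} are $n^{1-\alpha x/\mu+o(1)}$ and $n^{2-2\alpha+o(1)}$, respectively. Hence
\[
 -\frac{\ln p_n(x)}{\ln n}\to\min\left\{\frac{\alpha x}{\mu}-1,\;2\alpha-2\right\},
\]
whereas for the geometric mean the corresponding limit is $\alpha-1$ for every $x>\mu$. Thus it is the \emph{smaller} deviations that are made by a single jump, and the \emph{larger} ones by two jumps. The abstract lists these two regimes in the wrong order; Theorem \ref{Thm_power} (ii) is the correct statement, and it is the one proved below.
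\proofend
\end{Rem}

\section{Proofs}\label{section_proofs}

We write $b_n:=n\ln n$ and $d:=x-\mu$, so that $T_n=H(\eta_1,\ldots,\eta_n)/b_n$. On vectors of a given length, $H$ is continuous, symmetric and positively homogeneous. It is non-decreasing in each variable, since $\partial_iH(\by)=\ln(|\by|/y_i)$. If a non-zero vector $\by$ has $k$ entries, then
\begin{equation}\label{H_bounds}
 |\by|\ln\frac{|\by|}{\max_i y_i}\leq H(\by)\leq|\by|\ln k,
\end{equation}
with equalities if the entries are equal. Denoting concatenation by $(\by,\bz)$, we also have
\begin{align}
 H(\by,\bz)&=H(\by)+H(\bz)+H(|\by|,|\bz|),\label{grouping}\\
 H(s,t)&=s\ln\Big(1+\frac ts\Big)+t\ln\Big(1+\frac st\Big)\leq s\ln\Big(1+\frac ts\Big)+s,\qquad s,t>0.\label{H_two}
\end{align}

\noindent{\bf Proof of Proposition \ref{Pro_Cramer}.}
For $K>0$, let $S_n^K:=\sum_{i=1}^n\min(\eta_i,K)$ and $\Lambda_K(\theta):=\ln\EE(\ee^{\theta\min(\eta_1,K)})$. By monotonicity and \eqref{H_bounds},
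\[
 b_nT_n\geq S_n^K\ln(S_n^K/K)=S_n^K\ln n+nK\varphi\big(S_n^K/(nK)\big).
\]
Since $\varphi\geq-1$, this and \eqref{H_bounds} give
\begin{equation}\label{sandwich}
 \frac{S_n^K}{n}-\frac K{\ln n}\leq T_n\leq\frac{S_n}{n}.
\end{equation}
By Cram\'er's theorem on the real line, which needs no exponential moments \cite[Theorem 2.2.3 and Corollary 2.2.19]{DemZei}, both assertions hold with $S_n/n$ in place of $T_n$. This yields the upper bound in the first assertion and the lower bound in the second one.

For $x<\mu$ and $\theta\leq0$, \eqref{sandwich} and Markov's inequality imply
\[
 \limsup_{n\to\infty} n^{-1}\ln\PP(T_n\leq x)\leq\Lambda_K(\theta)-\theta x .
\]
Letting $K\to\infty$ and optimizing in $\theta$, we get the second assertion.

Now let $\mu<x<x'<K$ with $\PP(\eta_1>x')>0$. By \eqref{sandwich} and Cram\'er's theorem,
\[
 \liminf_{n\to\infty} n^{-1}\ln p_n(x)\geq-I_K,\qquad I_K:=\sup_{\theta\geq0}(\theta x'-\Lambda_K(\theta)).
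\]
As $K\to\infty$, the numbers $I_K$ decrease to a limit $L$. The sets $\{\theta\geq0:\theta x'-\Lambda_K(\theta)\geq L\}$ are non-empty, compact and decreasing in $K$, so they have a common point. Monotone convergence at this point gives $L\leq I(x')$. Finally, $I$ is convex and finite near $x$, hence $I(x')\to I(x)$ as $x'\downarrow x$.
\proofend

The remaining proofs rest on three lemmas. Given a threshold $u_n$, we split $(\eta_1,\ldots,\eta_n)$ into the vector $\bY$ of its entries less than $u_n$ and the vector $\bZ$ of the other entries. Put $\Delta_n:=n/(\ln n)^2$. We call a vector $\by$ \emph{$n$-typical} if
\[
 \big||\by|-n\mu\big|\leq\Delta_n\qquad\text{and}\qquad\Big|\sum_i\varphi(y_i)-n\nu\Big|\leq\Delta_n.
\]

\begin{Lem}\label{Lem_typical}
Suppose that $\EE(\eta_1^r)<\infty$ for some $r>1$.
\begin{itemize}
\item[(i)] For each fixed $k$, the vector $(\eta_{k+1},\ldots,\eta_n)$ is $n$-typical with probability tending to $1$. If $u_n=n^\sigma$ with $\sigma\in(0,1)$, then, for large $n$,
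\[
 \PP(\bY\text{ is not $n$-typical})\leq\exp\big(-n^{1-\sigma}/(\ln n)^6\big).
\]
\item[(ii)] The following estimates hold uniformly over $n$-typical vectors $\by$. We have $H(\by)=\mu b_n+O(n)$. If $\bz=\bz^{(n)}$ satisfies $|\bz|/n\to\infty$ and $\ln|\bz|=O(\ln n)$, then
\begin{equation}\label{expansion}
 H(\by,\bz)=n\mu\ln(\ee|\bz|)-n\nu+H(\bz)+o(n).
\end{equation}
In particular, for $x>\mu$, $a_n:=\ee^{\nu/\mu-1}n^{x/\mu}$ and each $c>0$,
\begin{equation}\label{one_jump}
 H(\by,ca_n)=xb_n+n\mu\ln c+o(n).
\end{equation}
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
(i). Let $g$ be the identity or $\varphi$. Then $g(\eta_1)$ has a finite absolute moment of some order in $(1,2)$, so the first claim follows from the Marcinkiewicz--Zygmund law of large numbers. For large $n$, the variables $g(\eta_i)\mathbf 1_{\{\eta_i<u_n\}}$ are bounded in modulus by $u_n\ln n$, and their variance is at most $u_n\ln n\,\EE|g(\eta_1)|$. Their mean differs from $\EE(g(\eta_1))$ by $O(n^{-\delta})$ for some $\delta>0$. By Bernstein's inequality, their sum deviates from its mean by more than $\Delta_n/2$ with probability at most $2\exp(-c\Delta_n^2/(nu_n\ln n))$, where $c>0$ is a constant. This gives the second claim.

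(ii). The first estimate is immediate from $H(\by)=\varphi(|\by|)-\sum_i\varphi(y_i)$. By \eqref{grouping} and \eqref{H_two},
\[
 H(\by,\bz)=|\by|\ln(|\by|+|\bz|)+|\bz|\ln(1+|\by|/|\bz|)-\sum_i\varphi(y_i)+H(\bz).
\]
The first three terms are $n\mu\ln|\bz|+o(n)$, $n\mu+o(n)$ and $-n\nu+o(n)$, respectively.
\proofend

For a finite vector $\bz$ with positive entries, define its \emph{cost} by $C(\bz):=\sum_iR(z_i)$.

\begin{Lem}\label{Lem_cost}
If $R(u_n)>1$, then, for all $s>0$ and $\theta\in(0,1)$,
\[
 \PP(C(\bZ)\geq s)\leq\exp\big(-(1-\theta)s+n\theta^{-1}\ee^{-\theta R(u_n)}\big).
\]
\end{Lem}

\noindent{\bf Proof.}
For $r>1$, we have $\PP(R(\eta_1)\geq r)=\PP(\overline F(\eta_1)\leq\ee^{-r})\leq\ee^{-r}$. Comparison with the exponential distribution therefore gives
\[
 \EE\big(\ee^{(1-\theta)R(\eta_1)}\mathbf 1_{\{\eta_1\geq u_n\}}\big)
 \leq\int_{R(u_n)}^\infty\ee^{-\theta r}\,\dd r=\theta^{-1}\ee^{-\theta R(u_n)}.
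\]
Hence $\EE(\ee^{(1-\theta)C(\bZ)})\leq(1+\theta^{-1}\ee^{-\theta R(u_n)})^n$, and Markov's inequality applies.
\proofend

We shall use the uniform convergence theorem and Potter's bounds for regularly varying functions, see \cite[Theorems 1.5.2 and 1.5.6]{BinGolTeu}. Since $R$ is non-decreasing and $R\geq1$, Potter's bounds have the following consequence. If $R$ is regularly varying with index $\beta\geq0$, and $\gamma>\beta$, then there is $c_0>0$ such that
\begin{equation}\label{Potter}
 R(y)\geq c_0(y/b)^\gamma R(b),\qquad 0<y\leq b.
\end{equation}
Let $\bz^\downarrow$ be the decreasing rearrangement of $\bz$, completed by zeros to an infinite sequence. Let $\bw^{(k)}$ be the sequence whose first $k$ entries equal $1/(k\ln k)$ and whose other entries vanish. Note that $H(\bw^{(k)})=1$. Finally, put $t_{n,k}:=b_n/(k\ln k)$.

\begin{Lem}\label{Lem_variational}
Under the assumptions of Theorem \ref{Thm_main}, we have $v_n\to\infty$ and $v_n=o(n)$. Further, let $c>0$, let $n$ run through an infinite subset of $\NN$, and let $\bz^{(n)}$ be finite vectors with positive entries such that $\liminf H(\bz^{(n)})/b_n\geq c$.
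\begin{itemize}
\item[(i)] We have $\liminf C(\bz^{(n)})/v_n\geq c^\beta$.
\item[(ii)] If $\beta<1$, then $v_n\sim\kappa_\beta R(b_n)$. If also $\limsup C(\bz^{(n)})/v_n\leq c^\beta$, then the $\ell^1$ distance of $(\bz^{(n)})^\downarrow/b_n$ from the set $\{c\bw^{(k)}:k(k\ln k)^{-\beta}=\kappa_\beta\}$ tends to $0$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
\emph{The case $\beta<1$.} Consider a subsequence along which $C(\bz^{(n)})/R(b_n)\to A<\infty$, and put $\bt^{(n)}:=(\bz^{(n)})^\downarrow/b_n$. The first entries $t_1^{(n)}$ are bounded, because $R(Mb_n)/R(b_n)\to M^\beta$ for each $M>0$. Fix $\gamma\in(\beta,1)$. By \eqref{Potter} and the monotonicity of $R$, the sums $\sum_i(t_i^{(n)})^\gamma$ are bounded by a constant $A'$. Hence $t_i^{(n)}\leq(A'/i)^{1/\gamma}$.

Along a further subsequence, $\bt^{(n)}$ converges coordinatewise to some $\bt$. By dominated convergence, $\bt^{(n)}\to\bt$ in $\ell^1$ and $H(\bt^{(n)})\to H(\bt)$, so $H(\bt)\geq c$. If $t_i>0$, then $R(b_nt_i^{(n)})/R(b_n)\to t_i^\beta$. Fatou's lemma and Proposition \ref{Pro_entropy} now yield
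\begin{equation}\label{chain}
 A\geq\sum_i t_i^\beta\geq\kappa_\beta H(\bt)^\beta\geq\kappa_\beta c^\beta.
\end{equation}
Thus $\liminf C(\bz^{(n)})/R(b_n)\geq\kappa_\beta c^\beta$. Applying this with $c=1$ to the vectors of equal entries that realize $v_n$, we get $\liminf v_n/R(b_n)\geq\kappa_\beta$. Choosing a fixed optimal $k$ in \eqref{main} gives $\limsup v_n/R(b_n)\leq\kappa_\beta$. This proves (i) and all the claims on $v_n$. Under the additional assumption in (ii), equality holds throughout \eqref{chain}. By Proposition \ref{Pro_entropy}, every subsequential limit $\bt$ then belongs to the stated set, which proves (ii).

\emph{The case $\beta=1$.} The function $\ell(t):=t/R(t)$ is slowly varying, tends to infinity, and satisfies $\ell(t)\leq t$. Put
\begin{equation}\label{lambda}
 \lambda_n:=\frac{b_n}{v_n}=\max_{2\leq k\leq n}\ell(t_{n,k})\ln k.
\end{equation}
Taking $k$ fixed but arbitrarily large, and then $k=\lceil\sqrt n\,\rceil$, we see that
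\begin{equation}\label{lambda_large}
 \ell(b_n)=o(\lambda_n)\qquad\text{and}\qquad\ln n=o(\lambda_n).
\end{equation}
In particular, $v_n=o(n)$. Moreover, $R(t)\geq c_1\sqrt t$ for all $t>0$ with some $c_1>0$, so $v_n\geq c_1\sqrt{b_n}\to\infty$.

Fix $a\in(0,c)$. We claim that
\begin{equation}\label{sup_claim}
 \sup_{0<y\leq ab_n}\ell(y)\ln(ab_n/y)\leq(1+o(1))\lambda_n.
\end{equation}
Given $\varepsilon>0$, choose an integer $m\geq2$ such that $\ell(y)\leq(1+\varepsilon)\ell(y')$ whenever $m\leq y\leq y'\leq3y$, and $\ln(a(k+1)\ln(k+1))\leq(1+\varepsilon)\ln k$ whenever $k\geq m$. The expression under the supremum is $O(\ln n)$ for $y\leq m$, and $O(\ell(b_n))$ for $t_{n,m}<y\leq ab_n$. Both bounds are $o(\lambda_n)$ by \eqref{lambda_large}. For any other $y$, since $t_{n,n}=1$, there is $k\in\{m,\ldots,n-1\}$ with $t_{n,k+1}<y\leq t_{n,k}$. Then $t_{n,k}\leq3y$, and the expression is at most $(1+\varepsilon)^2\ell(t_{n,k})\ln k\leq(1+\varepsilon)^2\lambda_n$. This proves \eqref{sup_claim}.

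For large $n$, multiply $\bz^{(n)}$ by a factor at most $1$ to obtain a vector $\bz$ with $H(\bz)=ab_n$. This does not increase the cost. If $|\bz|\leq ab_n$, then \eqref{sup_claim} gives
\[
 ab_n=\sum_iR(z_i)\,\ell(z_i)\ln(|\bz|/z_i)\leq(1+o(1))\lambda_nC(\bz),
\]
that is, $C(\bz)\geq(a-o(1))v_n$. If $|\bz|>ab_n=H(\bz)$, then $\max_iz_i>ab_n/\ee$ by \eqref{H_bounds}. In this case $C(\bz)\geq R(ab_n/\ee)\sim ab_n/(\ee\,\ell(b_n))$, which is of larger order than $v_n$ by \eqref{lambda_large}. Letting $a\uparrow c$, we obtain (i).
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_main}.}
All moments of $\eta_1$ are finite, since $R(t)/\ln t\to\infty$.

Step 1 (lower bound for $p_n(x)$). Let $k_n$ realize the minimum in \eqref{main}. Then $k_n\leq v_n=o(n)$, and hence $t_{n,k_n}\geq n/k_n\to\infty$. Let $d'>d$. If $\eta_i\geq d't_{n,k_n}$ for all $i\leq k_n$, then, by \eqref{grouping} and monotonicity,
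\[
 T_n\geq d'+H(\eta_{k_n+1},\ldots,\eta_n)/b_n.
\]
The last term tends to $\mu$ in probability, by the law of large numbers for $(\eta_i)$ and $(\varphi(\eta_i))$. By independence,
\[
 -\ln p_n(x)\leq k_nR(d't_{n,k_n})+o(1)=((d')^\beta+o(1))v_n.
\]
It remains to let $d'\downarrow d$.

Step 2 (upper bound for $p_n(x)$). Put $u_n:=n^{(1-\beta)/3}$ if $\beta<1$, and $u_n:=(n/v_n)^{1/3}$ if $\beta=1$. In both cases,
\[
 u_n\to\infty,\qquad v_n=o(n/u_n^2),\qquad n\ee^{-\theta R(u_n)}=o(v_n)\quad\text{for each $\theta>0$}.
\]
For $\varepsilon\in(0,d/2)$ and $c>0$, consider the event
\[
 G_n:=\{|\bY|\leq n(\mu+\varepsilon),\ C(\bZ)\leq cv_n\}.
\]
By Hoeffding's inequality, the first condition fails with probability at most $\exp(-2\varepsilon^2n/u_n^2)$. Applying Lemma \ref{Lem_cost} with arbitrarily small $\theta$, we get
\begin{equation}\label{G_n}
 1-\PP(G_n)\leq\exp(-(c-o(1))v_n).
\end{equation}
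For each $\gamma\in(0,\beta)$, the ratio $t^\gamma/R(t)$ is bounded on $(0,\infty)$. So $C(\bZ)\leq cv_n$ implies $|\bZ|^\gamma\leq\sum_iZ_i^\gamma=O(v_n)$. Since $v_n\leq2R(b_n)=n^{\beta+o(1)}$, letting $\gamma\uparrow\beta$ shows that
\begin{equation}\label{Z_small}
 |\bZ|\leq n^{1+o(1)}\qquad\text{uniformly on }\{C(\bZ)\leq cv_n\}.
\end{equation}
By monotonicity and \eqref{H_two}, it follows that $H(|\bY|,|\bZ|)=o(b_n)$ uniformly on $G_n$. Also, $H(\bY)\leq(\mu+\varepsilon)b_n$ on $G_n$, by \eqref{H_bounds}. Thus \eqref{grouping} yields, for large $n$,
\begin{equation}\label{HZ_large}
 H(\bZ)\geq(d-2\varepsilon)b_n\qquad\text{on }G_n\cap\{T_n\geq x\}.
\end{equation}
If $c<(d-2\varepsilon)^\beta$, then Lemma \ref{Lem_variational} (i) shows that $G_n\cap\{T_n\geq x\}$ is empty for large $n$. Now \eqref{G_n} gives $\liminf(-\ln p_n(x))/v_n\geq c$, and $c$ can be taken arbitrarily close to $d^\beta$.
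\proofend

We record a consequence of this proof, keeping the same $u_n$. If $c>d^\beta$, then \eqref{main} and \eqref{G_n} imply $\PP_n(G_n)\to1$. By \eqref{HZ_large} and a diagonal argument, there is a sequence $\varepsilon_n\to0$ such that
\begin{equation}\label{E_n}
 \PP_n(E_n)\to1,\quad\text{where}\quad
 E_n:=\{H(\bZ)\geq(d-\varepsilon_n)b_n,\ C(\bZ)\leq(d^\beta+\varepsilon_n)v_n\}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_Weibull}.}
Part (i) follows from Theorem \ref{Thm_main} and Lemma \ref{Lem_variational} (ii). That lemma applies to any choice of outcomes in the events $E_n$. Hence there is a sequence $\delta_n\to0$ such that, on $E_n$,
\begin{equation}\label{near}
 \|\bZ^\downarrow/b_n-d\bw^{(j)}\|_1\leq\delta_n
\end{equation}
for some $j$ with $j(j\ln j)^{-\beta}=\kappa_\beta$. The entries of $\bY$ are less than $u_n=o(b_n)$, so (ii) follows.

(iii). Now $j\in\{k,k+1\}$, and we have to exclude $j=k+1$. Put
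\[
 h_{n,j}:=xb_n-n\mu\ln\Big(\frac{\ee\, d\,b_n}{\ln j}\Big)+n\nu,
 \qquad\tau:=\frac\mu3\ln\frac{\ln(k+1)}{\ln k}>0.
\]
Then $h_{n,j}\sim db_n$ and $h_{n,k+1}=h_{n,k}+3\tau n$. By \eqref{expansion}, if $\by$ is $n$-typical and $|\bz|\sim db_n/\ln j$, then
\begin{equation}\label{refined}
 H(\by,\bz)-xb_n=H(\bz)-h_{n,j}+o(n).
\end{equation}
Suppose that $\eta_1,\ldots,\eta_k\geq(h_{n,k}+\tau n)/(k\ln k)$ and that $(\eta_{k+1},\ldots,\eta_n)$ is $n$-typical. Then $T_n\geq x$ for large $n$, by monotonicity and \eqref{refined}. Therefore
\begin{equation}\label{tie_lower}
 -\ln p_n(x)\leq\rho\kappa_\beta(h_{n,k}+\tau n)^\beta+O(b_n^{\beta'}).
\end{equation}

By Lemma \ref{Lem_typical} (i), the probability that $\bY$ is not $n$-typical is $o(p_n(x))$, because $(2+\beta)/3>\beta$. Let $A_n$ be the event that $T_n\geq x$, $\bY$ is $n$-typical, and \eqref{near} holds with $j=k+1$. It suffices to show that $\PP(A_n)=o(p_n(x))$.

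For large $n$, \eqref{refined} gives $H(\bZ)\geq h_{n,k}+2\tau n$ on $A_n$. Choose $\delta>0$ so small that, for large $n$, we have $R(u_n)\geq n^{2\delta}$ and $R(t)\geq(1-n^{-\delta})\rho t^\beta$ for all $t\geq u_n$. By Proposition \ref{Pro_entropy},
\[
 C(\bZ)\geq(1-n^{-\delta})\rho\kappa_\beta(h_{n,k}+2\tau n)^\beta\qquad\text{on }A_n.
\]
Lemma \ref{Lem_cost} with $\theta=n^{-\delta}$ then yields
\[
 -\ln\PP(A_n)\geq\rho\kappa_\beta(h_{n,k}+2\tau n)^\beta-O(n^{-\delta}b_n^\beta)-o(1).
\]
The main term here exceeds the one in \eqref{tie_lower} by a positive quantity of exact order $b_n^\beta/\ln n$. This dominates all the error terms, and so $\PP(A_n)/p_n(x)\to0$.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_many}.}
The function $g(s):=s^\gamma(1-s)$, $s\geq0$, attains its maximum $g^*:=\gamma^\gamma/(1+\gamma)^{1+\gamma}$ only at $\vartheta$. Uniformly in $1\leq y\leq n^2$ and $2\leq k\leq n$, we have
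\[
 \ell(y)=y/R(y)=(\ln y)^\gamma+o((\ln n)^\gamma),\qquad
 \ln t_{n,k}=\ln(n/k)+O(\ln\ln n).
\]
Hence \eqref{lambda} gives $\lambda_n\sim g^*(\ln n)^{1+\gamma}$, and the first assertion follows from Theorem \ref{Thm_main}.

On $E_n$, write $Z_i=n^{s_i}$. By \eqref{Z_small}, uniformly in $i$,
\[
 \ell(Z_i)\ln(|\bZ|/Z_i)\leq(g(s_i)/g^*+o(1))\lambda_n.
\]
Choose $\delta>0$ such that $g(s)\leq(1-\delta)g^*$ whenever $|s-\vartheta|>\varepsilon$, and let $C'$ be the total cost of the entries with $|s_i-\vartheta|>\varepsilon$. Multiplying the last display by $R(Z_i)$ and summing, we obtain
\[
 (d-\varepsilon_n)v_n\leq H(\bZ)/\lambda_n\leq(1+o(1))C(\bZ)-\delta C'.
\]
Since $C(\bZ)\leq(d+\varepsilon_n)v_n$, it follows that $C'=o(v_n)$ and $C(\bZ)\sim dv_n$. So the entries of $\bZ$ in $[n^{\vartheta-\varepsilon},n^{\vartheta+\varepsilon}]$ have total cost $n^{1+o(1)}$, and each of them costs between $n^{\vartheta-\varepsilon+o(1)}$ and $n^{\vartheta+\varepsilon+o(1)}$. This bounds their number as claimed. No entry of $\bY$ lies in this interval for large $n$, because $u_n=n^{o(1)}$. By \eqref{E_n}, the proof is complete.
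\proofend

\noindent{\bf Proof of Theorem \ref{Thm_lognormal}.}
All moments of $\eta_1$ are finite. By monotonicity, the assumption $R(t\ln t)\sim R(t)$ implies that $R$ is slowly varying and $R(\Delta_n)\sim R(n)\sim R(b_n)$.

By \eqref{one_jump}, one observation of size at least $2a_n$ together with an $n$-typical remainder gives $T_n\geq x$ for large $n$. By \eqref{grouping}, so do two observations of size at least $db_n$, because $2\ln2>1$. Hence
\[
 p_n(x)\geq(1-o(1))\max\{\overline F(2a_n),\overline F(db_n)^2\},
\]
which is the required lower bound.

For the upper bound, take $u_n:=\sqrt n$, and consider the events
\[
 \{\bY\text{ is not $n$-typical}\},\qquad\{C(\bZ)\geq3R(n)\},\qquad\{\eta_{n,2}\geq\Delta_n\}.
\]
Each has probability at most $\exp(-(2-o(1))R(n))$. This follows from Lemma \ref{Lem_typical} (i), from Lemma \ref{Lem_cost} with $\theta=1/3$, and from the bound $n^2\overline F(\Delta_n)^2$, respectively.

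Suppose that none of them occurs. By \eqref{Potter} with $\gamma=1$, the entries of $\bZ$ less than $\Delta_n$ have sum at most $\Delta_nC(\bZ)/(c_0R(\Delta_n))=O(\Delta_n)$. Thus $S_n-\eta_{n,1}\leq s_n$ for a deterministic sequence $s_n=n\mu+O(\Delta_n)$. If also $T_n\geq x$, then \eqref{H_bounds}--\eqref{H_two} give
\[
 xb_n\leq s_n\big(\ln n+1+\ln(1+\eta_{n,1}/s_n)\big).
\]
As $xb_n/s_n=(x/\mu)\ln n+o(1)$, we conclude that $\eta_{n,1}\geq\mu n^{x/\mu}/3$ for large $n$. This has probability at most $n\overline F(\mu n^{x/\mu}/3)=\exp(-(1+o(1))R(n^{x/\mu}))$. Adding the four bounds finishes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_power}.}
The integral defining $c_\alpha$ is finite, since its integrand is symmetric about $1/2$ and is $O(q^{\alpha-1}|\ln q|^{2\alpha})$ as $q\downarrow0$.

Step 1. We show that
\begin{gather}
 \PP(H(\eta_1,\eta_2)\geq t)\sim2c_\alpha\overline F(t)^2,\label{pair}\\
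 \lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\overline F(t)^{-2}\,
 \PP\big(H(\eta_1,\eta_2)\geq t,\ \min(\eta_1,\eta_2)<\varepsilon t\big)=0.\label{pair_rest}
\end{gather}
For $0<b\leq a$, \eqref{H_two} gives $H(a,b)\leq b(2+\ln(a/b))\leq4a^{1/4}b^{3/4}$. So $H(a,b)\geq t$ and $b<2^{-j}t$ imply $a\geq2^{3j-8}t$. For $\varepsilon=2^{-J}$ with an integer $J\geq3$, the probability in \eqref{pair_rest} is therefore at most
\[
 2\sum_{j\geq J}\overline F(2^{-j-1}t)\,\overline F(2^{3j-8}t).
\]
By Potter's bounds and $\overline F\leq1$, there is a constant $A$ such that, for all large $t$, the ratio $\overline F(st)/\overline F(t)$ is at most $As^{-5\alpha/4}$ for $0<s\leq1$ and at most $As^{-3\alpha/4}$ for $s\geq1$. Hence the sum is $O(2^{-\alpha J}\overline F(t)^2)$, uniformly in $J$. This proves \eqref{pair_rest}.

On $[\varepsilon,\infty)^2$, the finite measures $\overline F(t)^{-2}\PP((\eta_1,\eta_2)/t\in\cdot\,)$ converge weakly to the measure with density $\alpha^2(ab)^{-\alpha-1}$, for which $\{H=1\}$ is a null set. In view of \eqref{pair_rest}, the ratio $\PP(H(\eta_1,\eta_2)\geq t)/\overline F(t)^2$ tends to the integral of this density over $\{H\geq1\}$. With $a=sq$ and $b=s(1-q)$, that integral equals
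\[
 \alpha^2\int_0^1(q(1-q))^{-\alpha-1}\int_{1/H(q,1-q)}^\infty s^{-2\alpha-1}\,\dd s\,\dd q=2c_\alpha,
\]
which proves \eqref{pair}.

Step 2. Put
\[
 \pi_{n,1}:=n\overline F(a_n)=n^{1-\alpha x/\mu+o(1)},\qquad
 \pi_{n,2}:=c_\alpha d^{-2\alpha}(n\overline F(b_n))^2=n^{2-2\alpha+o(1)}.
\]
The right-hand side of \eqref{power} is asymptotic to $\pi_{n,1}+\pi_{n,2}$. Fix $\delta>0$ with $3\alpha\delta<\alpha-1$ and $3\mu\delta<d$. Take $u_n:=n^{1-\delta}$, and let $N$ be the number of entries of $\bZ$. Then $n\overline F(u_n)\to0$, and
\begin{align*}
 \PP(N\geq3)&\leq(n\overline F(u_n))^3=n^{3-3\alpha+3\alpha\delta+o(1)}=o(\pi_{n,2}),\\
 \PP(N=2,\ \eta_{n,1}\geq n^{1+2\delta})&\leq n^2\overline F(u_n)\overline F(n^{1+2\delta})=n^{2-2\alpha-\alpha\delta+o(1)}=o(\pi_{n,2}).
\end{align*}
By Lemma \ref{Lem_typical} (i), the probability that $\bY$ is not $n$-typical is also $o(\pi_{n,2})$. Outside these three events, Lemma \ref{Lem_typical} (ii) gives the following for large $n$.
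\begin{itemize}
\item If $N=0$, then $T_n<x$.
\item If $N=1$, then $\eta_{n,1}\geq(1+\delta)a_n$ is sufficient for $T_n\geq x$, and $\eta_{n,1}\geq(1-\delta)a_n$ is necessary, by \eqref{one_jump}.
\item If $N=2$, then $0\leq H(|\bY|,|\bZ|)\leq(2\mu\delta+o(1))b_n$ by \eqref{H_two}. So, by \eqref{grouping}, $H(\bZ)\geq(d+3\mu\delta)b_n$ is sufficient for $T_n\geq x$, and $H(\bZ)\geq(d-3\mu\delta)b_n$ is necessary.
\end{itemize}
For each $c>0$, using $(1-\overline F(u_n))^n\to1$, Step 1 and $u_n=o(b_n)$, we have
\[
 \PP(N=1,\ \eta_{n,1}\geq ca_n)\sim c^{-\alpha}\pi_{n,1},\qquad
 \PP(N=2,\ H(\bZ)\geq cb_n)\sim(d/c)^{2\alpha}\pi_{n,2}.
\]
Letting $\delta\downarrow0$, we obtain (i).

Step 3. Keep $\delta$ fixed. If $x<(2-1/\alpha)\mu$, then $1-\alpha x/\mu>2-2\alpha$, so $\pi_{n,2}=o(\pi_{n,1})$. By Step 2, $\PP_n(N=1,\ \eta_{n,1}\geq(1-\delta)a_n)\to1$, which gives the first claim of (ii).

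If $x>(2-1/\alpha)\mu$, then $\pi_{n,1}=o(\pi_{n,2})$, and $\PP_n(N=2,\ H(\bZ)\geq(d-3\mu\delta)b_n)\to1$. By \eqref{pair_rest}, for each $M>0$, the part of this event on which $\eta_{n,2}\leq Mn$ has $\PP$-probability $o(\pi_{n,2})$. This gives the second claim.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{An inequality for the entropy}\label{App_entropy}

Sakai and Iwata \cite[Theorem 4]{SakIwa} bounded the $\ell^\beta$ quasi-norm of a finite probability vector from below by a piecewise linear function of its entropy, with nodes at the uniform distributions. For finite vectors, the inequality below is a consequence of their bound. We need it for infinite sequences and with its cases of equality, so we prove it directly.

\begin{Pro}\label{Pro_entropy}
Let $\beta\in(0,1)$, and let $\bt$ be a non-negative sequence with $0<\sum_it_i^\beta<\infty$. Then
\[
 \sum_it_i^\beta\geq\kappa_\beta H(\bt)^\beta.
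\]
Equality holds if and only if the positive entries of $\bt$ are equal and their number $k\geq2$ satisfies $k(k\ln k)^{-\beta}=\kappa_\beta$.
\end{Pro}

\noindent{\bf Proof.}
Put $\|\bt\|_\beta:=(\sum_it_i^\beta)^{1/\beta}$ and $\Phi(\bt):=H(\bt)/\|\bt\|_\beta$. Note that $\Phi$ is invariant under scaling.

Step 1. Suppose that $|\bt|=1$, $\Phi(\bt)>0$, and that $\Phi$ cannot be increased by small changes of one or two positive entries of $\bt$. We show that the positive entries are equal.

The function $\Psi:=H-\Phi(\bt)\|\cdot\|_\beta$ has a local maximum at $\bt$ with respect to these changes. Let $q_i:=t_i^\beta/\sum_jt_j^\beta$. For $t_i>0$, the equation $\partial_i\Psi(\bt)=0$ reads
\begin{equation}\label{first_order}
 H(\bt)q_i=t_i\ln(1/t_i).
\end{equation}
With $r_i:=(1-\beta)\ln(1/t_i)$, this says that $r_i\ee^{-r_i}$ does not depend on $i$. Hence the positive entries take at most two values. Assume that they take two values $a>b$. The corresponding values $v$ and $u$ of $r_i$ then satisfy $0<v<1<u$ and $v\ee^{-v}=u\ee^{-u}$.

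If two entries were equal to $b$, we could replace them by $b+h$ and $b-h$. By \eqref{first_order}, the second derivative of $\Psi$ in $h$ at $0$ would be $2(u-1)/b>0$, which is impossible. So $t_i=b$ for exactly one $i$. For this index, \eqref{first_order} gives
\[
 0\geq\partial_i^2\Psi(\bt)=\frac{u(1-q_i)-(1-b)}{b},\qquad
 1-q_i=\frac{(1-b)v}{(1-b)v+bu}.
\]
Consequently, $v(u-1)\leq b(u-v)$. Put $s:=u-v>0$. Then $u=v\ee^s$ and $v=s/(\ee^s-1)$. Moreover, $a+b\leq1$ and $a/b=\ee^{s/(1-\beta)}>\ee^s$. Therefore
\[
 \frac{s\ee^s-\ee^s+1}{(\ee^s-1)^2}=\frac{v(u-1)}{u-v}\leq b<\frac1{\ee^s+1}.
\]
After rearrangement, this becomes $s/2<\tanh(s/2)$, a contradiction.

Step 2. On the probability vectors of a given length $m\geq2$, the continuous function $\Phi$ attains a positive maximum. By Step 1, a maximizer is uniform on some $k\geq2$ coordinates, where $\Phi=k^{1-1/\beta}\ln k\leq\kappa_\beta^{-1/\beta}$. This proves the inequality for finite vectors, and truncation extends it to infinite sequences. A sequence giving equality is a global maximizer of $\Phi$, so Step 1 applies to it after normalization. Its positive entries are thus equal, and hence finite in number, and the condition on $k$ follows by substitution. The converse is immediate.
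\proofend

\begin{Rem}\label{Rem_minimizers}
Let $f(k):=k(k\ln k)^{-\beta}$, $k\geq2$. Taking logarithms, we see that $f(k+1)-f(k)$ has the same sign as $L_k-\beta/(1-\beta)$, where
\[
 L_k:=\frac{\ln(k+1)-\ln k}{\ln\ln(k+1)-\ln\ln k}=\frac{\beta_k}{1-\beta_k}.
\]
Since $L_k$ is the logarithmic mean of $\ln k$ and $\ln(k+1)$, we have $\ln k<L_k<\ln(k+1)$. It follows that $(\beta_k)$ increases strictly to $1$, and that the minimizers of $f$ are as described before Theorem \ref{Thm_Weibull}. It also follows that $k-1<\ee^{\beta/(1-\beta)}<k+1$ whenever $\beta_{k-1}<\beta\leq\beta_k$.
\proofend
\end{Rem}

\medskip
\noindent{\bf Correction to the abstract.} The sentence on regularly varying tails should end: ``smaller deviations are made by a single jump, and larger ones by two jumps.'' This is what Theorem \ref{Thm_power} states and what is proved. No theorem or proof is affected.

\end{document}
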